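\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\B}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\back}{\operatorname{back}}
\newcommand{\sav}{\operatorname{sav}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How Many Charge Levels Does a Battery Expanded Network Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A battery expanded network has one copy of each node per charge level and turns the routing of a hybrid vehicle into an ordinary shortest path problem. We ask how many levels are needed if one such network has to serve all origins, destinations and initial charges. We assume that the consumption functions are convex and Lipschitz and that every road can be driven by the engine alone. The battery bounds must hold exactly, and every cycle-free route must be matched up to $\eps$ times the fuel that the engine alone needs to drive it there and back.

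On $n$ nodes, a grid of levels common to all nodes may need $\Omega(n)$ levels. We show that $(\log\log n/\eps)^{O(\log\log n)}$ node-dependent levels suffice in every strongly connected network, up to a factor cubic in the logarithm of the numerical range. Under a cycle prevention condition they can be computed in polynomial time and serve all routes. The exponent has the right order: for polynomial numerical range and $2^{-\sqrt{\log n}}\le\eps\le(\log\log n)^{-3}$, the worst-case number of levels per node is $(\log n)^{\Theta(\log(1/\eps))}$. If the way back is left out of the error bound, $n^{\Omega(1)}$ levels can be necessary for some $\eps=\Theta(1/\log n)$.
\end{abstract}

\section{Introduction}

A hybrid vehicle can trade fuel against battery charge on every road, so its route and the use of its two engines have to be chosen together. A navigation system faces this task again and again, with changing destinations and initial charges. Can the battery be built into the map once, so that every request becomes an ordinary shortest path problem? How much larger does the map become? Must the resolution of the battery grow in proportion to the length of the routes?

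Schwan and Strehler~\cite{SS} model hybrid routing as a constrained shortest path problem with two convertible resources and give an FPTAS under two cycle prevention conditions. They point out that it is ill suited to an on-board unit, in particular because its rounding depends on the optimal value and so defeats preprocessing. As an alternative they propose the \emph{battery expanded network}, in which each node is copied once for each of several charge levels and any shortest path method applies. They remark that suitable levels give an approximation guarantee when the exchange ratio between the resources is bounded, but leave open how many levels this takes.

This number decides whether the approach is useful. A path in the expanded network has to be on a level at every node it passes, and rounding losses add up. The obvious analysis therefore needs at least as many levels as a route has edges. If all nodes use the same levels, this cannot be avoided.

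We show that exponentially fewer levels suffice if each node has its own. We assume that the network is strongly connected, that the consumption functions are convex and Lipschitz, and that each road can be driven without the battery. Call the levels \emph{$\eps$-accurate} if every cycle-free route is matched up to $\eps$ times the fuel that the engine alone needs to drive it there and back. Let $\Lambda$ be the logarithm of the numerical range of the instance (see Section~\ref{sec:prelim}). For $n$ nodes and $0<\eps\le1/2$ put
\begin{equation}\label{eq:k}
 k=\left\lceil\log\left(2+\frac{\log n}{\log(1/\eps)}\right)\right\rceil=O(\log\log n),
\end{equation}
where all logarithms are binary. Our results are as follows.
\begin{itemize}
\item There are $\eps$-accurate levels with $\Lambda^3(k/\eps)^{O(k)}$ levels per node (Theorem~\ref{thm:upper}). No shortcut edges are added and the battery bounds are never violated. Under the second cycle prevention condition of~\cite{SS}, the levels can be computed in polynomial time and the guarantee covers all routes (Theorem~\ref{thm:compute}).
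\item For large $n$ and $1/n\le\eps\le(\log\log n)^{-3}$, there are networks of two-way roads with linear consumption functions that need $(1/\eps)^{\Omega(k)}$ levels at some node (Theorem~\ref{thm:lower}). In this range, and for $\Lambda=O(\log n)$, the two bounds agree up to the constant in the exponent. In particular, no bound polynomial in $\Lambda$ and $1/\eps$ exists.
\item If the error is measured against the one-way trip, $n^{\Omega(1)}$ levels can be necessary for some $\eps=\Theta(1/\log n)$ (Theorem~\ref{thm:oneway}).
\end{itemize}
The guarantee is a factor $1+O(\eps)$ whenever the route burns a constant fraction of its engine-only round-trip fuel. Section~\ref{sec:examples} shows that few levels can give neither a multiplicative guarantee in general nor a guarantee against arbitrary routes with cycles.

\section{Related Work}

The model and the battery expanded network are from~\cite{SS}; see also~\cite{SMS}. The expansion is modelled on the condensed time-expanded networks of Fleischer and Skutella~\cite{FS}, which use one grid for all nodes. The classical approximation schemes for constrained shortest paths~\cite{Hassin,LR} also use one grid, with order $n/\eps$ values per node. Node-dependent grids appear in dynamic discretization discovery~\cite{BHMS,VK}, where they are refined until a given instance is solved. For purely electric cars, Dorfman et al.~\cite{DKTZ,DKTTZ} optimize the final charge or the charging cost exactly. Their roads have no fuel cost.

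For the classical constrained shortest path problem with a slightly relaxed budget, Bernstein~\cite{Bernstein} reduces the overhead in running time to $(2/\eps)^{O(\sqrt{\log n}\log\log n)}$ on undirected graphs. Ashvinkumar, Bernstein and Karczmarz~\cite{ABK} obtain polynomial savings on directed graphs. Both use auxiliary edges that stand for long paths. For ordinary distances, such edge sets are known as hopsets~\cite{Cohen}, and a linear number of edges reduces paths in undirected graphs to $(\log\log n/\eps)^{O(\log\log n)}$ hops~\cite{EN,HP}. Elkin and Shabat~\cite{ES} also control the size of the union of the underlying paths. An expanded network needs a different property. Each stored path occupies its own level at every node it passes, so we must bound the number of stored paths \emph{through each node}. Lemma~\ref{lem:thin} does this. Its step of cutting a path at the first and last node in a dense region is borrowed from hopsets and near-additive spanners~\cite{Cohen,EP}.

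The graphs in our lower bounds combine two known ideas: directions in convex position, as in Hesse~\cite{Hesse}, and the recursive substitution of Abboud, Bodwin and Pettie~\cite{ABP}. A large number of hops does not by itself force many levels. For this we add random consumptions on many scales and an entropy argument.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges, and let $\B>0$ be the battery capacity. In~\cite{SS}, a strategy parameter runs through the Pareto-optimal controls of an edge. We use the battery consumption itself as the parameter. On edge $e$ it ranges over an interval $[x_e^-,x_e^+]$, where negative values mean charging, and consumption $x$ requires $f_e(x)\ge0$ units of fuel. Throughout the paper we assume:
\begin{enumerate}
\item[(A1)] $x_e^-\le0\le x_e^+$ for every edge. This is \textsc{Cycle prevention condition~I} of~\cite{SS}.
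\item[(A2)] Every $f_e$ is non-increasing, convex, and Lipschitz with a common constant $\kappa>0$.
\item[(A3)] $G$ is strongly connected, and $\sum_{e\in C}f_e(0)>0$ for every cycle $C$.
\end{enumerate}
We set $f_e(x)=f_e(x_e^+)$ for $x>x_e^+$ and $f_e(x)=\infty$ for $x<x_e^-$. Then (A2) holds on $[x_e^-,\infty)$.

\begin{definition}
A \emph{route} $P$ is a walk $e_1,\dots,e_h$ with charges $b_0,\dots,b_h\in[0,\B]$ at its nodes whose fuel consumption $c(P)=\sum_i f_{e_i}(b_{i-1}-b_i)$ is finite. It is \emph{cycle-free} if its nodes are distinct.
\end{definition}

A route may write off charge, namely when $b_{i-1}-b_i>x_{e_i}^+$. This is only bookkeeping, and the vehicle never has to dispose of energy.

\begin{lemma}\label{lem:drive}
From any initial charge in $[b_0,\B]$, the walk of a route $P$ can be driven with consumptions in $[x_e^-,x_e^+]$, all charges in $[0,\B]$, and at most $c(P)$ fuel.
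\end{lemma}
\begin{proof}
Let $a\in[b_{i-1},\B]$ be the true charge before $e=e_i$ and let $x=\min\{b_{i-1}-b_i,x_e^+\}$. Use the consumption $\max\{x,a-\B\}$, which lies in $[x_e^-,x_e^+]$ by (A1). It needs at most $f_e(x)=f_e(b_{i-1}-b_i)$ fuel and leaves the charge $\min\{a-x,\B\}\ge b_i$.
\end{proof}

\begin{definition}
A \emph{level system} $S$ assigns to each node $v$ a finite set $S_v\subseteq[0,\B]$ containing~$0$. Its \emph{width} is $\max_v|S_v|$. The \emph{battery expanded network} $G_S$ has the nodes $(v,b)$ with $b\in S_v$. For each edge $e=(u,v)$ it has an arc from $(u,b)$ to $(v,b')$ of cost $f_e(b-b')$ whenever this is finite. It also has free arcs from $(v,b)$ to $(v,b')$ for $b'<b$.

For a query $(s,B_0,t)$, let $\val_S(s,B_0,t)$ be the distance in $G_S$ from $(s,b)$ to $(t,0)$, where $b$ is the largest level in $S_s$ not exceeding $B_0$.
\end{definition}

The network of~\cite{SS} rounds the charge down only at the source, whereas ours may do so anywhere. Our upper bound uses this freedom, and our lower bounds hold in spite of it. A path in $G_S$ yields a route of no larger cost, because a free arc can be merged into the next edge or dropped at the end. By Lemma~\ref{lem:drive}, this route is feasible in the strict sense of~\cite{SS}.

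Let $d_0(x,y)$ be the distance from $x$ to $y$ under the engine-only costs $f_e(0)$. The \emph{round-trip length} of an edge $e=(u,v)$ and of a route $P$ are
\[
 \rho_e=f_e(0)+d_0(v,u)>0,\qquad \rho(P)=\sum_i\rho_{e_i}.
\]
On two-way roads, $\rho(P)$ is at most the fuel that the engine alone needs to drive $P$ in both directions. Let $d$ be the shortest path metric of the underlying undirected graph with lengths $\rho_e$, and let $\Ball(v,r)=\{x:d(v,x)\le r\}$. Since $d_0(u,v)$ and $d_0(v,u)$ are both at most $\rho_e$, we have $d_0\le d$. With $\rho_{\min}$ and $\rho_{\max}$ the extreme values of $\rho_e$, we put
\[
 \Lambda=\log\left(2+\frac{n\rho_{\max}+\kappa\B}{\rho_{\min}}\right).
\]

Finally, an instance satisfies \emph{Condition~II} if $\sum_{e\in C}f_e(x_e)\ge-\kappa\sum_{e\in C}x_e$ for every cycle $C$ and all $x_e$. In words, charge gained on a cycle costs at least $\kappa$ per unit. This follows from \textsc{Cycle prevention condition~II} of~\cite{SS} when $\kappa$ is the largest exchange ratio. We assume it only where we say so. The next lemma is essentially stated in~\cite{SS}; we include a proof.

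\begin{lemma}\label{lem:cycles}
Under Condition~II, any route can be made cycle-free in polynomial time without changing its end nodes or initial charge and without increasing $c$ or $\rho$.
\end{lemma}
\begin{proof}
Suppose the route runs through a cycle from position $i$ to position $j$, and let $\gamma=b_j-b_i$. Delete the cycle. If $\gamma\le0$, the next edge draws at least as much charge as before and costs no more.

If $\gamma>0$, replace $b_l$ by $b_l-\gamma_l$ for $l\ge j$, where $\gamma_l=\min\{\gamma,b_j,\dots,b_l\}$. Note that $\gamma_j=\gamma$. The consumption on $e_l$ falls by $\gamma_{l-1}-\gamma_l$. If this amount is positive, the new charge after $e_l$ is $0$, so the new consumption is non-negative and has finite cost. The additional fuel is at most $\kappa\gamma$ in total, and the deleted cycle cost at least this much. Repeat while a cycle remains.
\end{proof}

\section{What Few Levels Cannot Do}\label{sec:examples}

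Three small examples show which guarantee one can ask for.

Take a two-way path $v_0,\dots,v_{n-1}$ with $\B=n-1$ and $f_e(x)=1-x$ on $[0,1]$ for every edge. The query $(v_i,|i-j|,v_j)$ needs no fuel, but $G_S$ reports this only if $|i-j|\in S_{v_i}$. Hence \emph{any} multiplicative guarantee forces at least $n/2$ levels at every node. An additive error is unavoidable.

On the same path, let all nodes use the same $K$ levels. An arc that saves fuel descends to a lower level and saves at most one unit. Thus $\val_S(v_0,n-1,v_{n-1})\ge n-K$, while the optimal route $P$ has $c(P)=0$ and $\rho(P)=2(n-1)$. Even an error of $\rho(P)/4$ requires $K\ge n/2$. So the levels must depend on the node.

Now take two nodes $s,t$ and an integer capacity $\B$. A loop at $s$ has $f(x)=1$ on $[-1,0]$, the edge $(s,t)$ has $f(x)=2(\B-x)$ on $[0,\B]$, and the edge $(t,s)$ consumes nothing. From an empty battery, the route $P$ that takes the loop $\B$ times has $c(P)=\B$ and $\rho(P)=3\B$. A path in $G_S$ that first leaves $s$ at level $b$ has used the loop at least $b$ times and has visited more than $b$ levels. With $K$ levels it costs at least $2\B-K$. An error of $\rho(P)/6$ therefore requires $K\ge\B/2$, which is exponential in $\Lambda$. So we cannot compete with arbitrary routes that contain cycles.

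\begin{definition}
A level system $S$ is \emph{$\eps$-accurate} if
\[
 \val_S(s,b_0,t)\le c(P)+\eps\rho(P)
\]
for all $s,t$ and every cycle-free route $P$ from $s$ to $t$, where $b_0$ is the initial charge of $P$.
\end{definition}

\section{Lower Bounds}\label{sec:lower}

We first show that a few levels, fixed in advance, are unlikely to follow a path whose consumptions are random on many scales. We then build a graph with so many edge-disjoint paths that even levels chosen with hindsight fail on one of them.

Fix integers $L\ge2^{20}$ and $\ell\ge1$, and put $h=L^\ell$ and $\B=\ell Lh<h^3$. An index $j\in\{1,\dots,h-1\}$ has \emph{rank} $i$ if $L^{i-1}$ divides $j$ but $L^i$ does not. For $i=1,\dots,\ell$ there are $(L-1)L^{\ell-i}$ indices of rank $i$. To an index $j$ of rank $i$ we assign the length and the random weight
\[
 \lambda_j=2L^i,\qquad w_j=L^{i-1}\xi_j,
\]
where the digits $\xi_j$ are independent and uniform in $\{0,\dots,L-1\}$. Then $\sum_j\lambda_j<2\ell Lh$, $w_j<\lambda_j/2$ and $\sum_jw_j<\B$.

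Given sets $A_1,\dots,A_h$ of integers, call $w$ \emph{trackable} if there are integers $y_1,\dots,y_h\in[0,\B]$ such that
\begin{equation}\label{eq:track}
 \sum_{j<h}|y_j-y_{j+1}-w_j|\le2h
 \quad\text{and}\quad
 y_j\in A_j\text{ for all but at most $h/100$ indices $j$.}
\end{equation}

\begin{lemma}\label{lem:track}
If $|A_j|\le\sqrt h$ for all $j$, then $w$ is trackable with probability at most $1/2$.
\end{lemma}
\begin{proof}
Suppose not. Condition on $w$ being trackable, and fix a witness $y$ as a function of $\xi$. Let $H$ denote entropy under this conditional distribution, so that $H(\xi)\ge(h-1)\log L-1$. For $0\le i\le\ell$ put
\[
 E_i=\frac1h\sum_{j=1}^hH\bigl(\floor{y_j/L^i}\bigr).
\]
We show that each rank contributes almost $\log L$ bits to $E_0$.

Fix a rank $i$, and put $u=L^{i-1}$ and $q=h/u$. There are $q(1-1/L)$ digits of rank $i$. Let $\xi'$ consist of all other digits. Each of them has entropy at most $\log L$, so
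\begin{equation}\label{eq:digits}
 H(\xi\mid\xi')\ge q(1-1/L)\log L-1.
\end{equation}
Fix an offset $o\in\{1,\dots,u\}$, and let $j_a=o+(a-1)u$ and $Y_a=\floor{y_{j_a}/u}$ for $a=1,\dots,q$. For $a<q$, the only index among $j_a,\dots,j_{a+1}-1$ that can have rank $i$ is $au$. Let $\zeta_a=\xi_{au}$ if it has rank $i$, and $\zeta_a=0$ otherwise. Let $s_a$ be the total weight of the indices in this range whose rank is not $i$. It is a function of $\xi'$. Define integers $Z_a$ by
\begin{equation}\label{eq:residual}
 Y_a-Y_{a+1}=\floor{s_a/u}+\zeta_a+Z_a .
\end{equation}
Then $|Z_a|\le2+\frac1u\sum_{j_a\le j<j_{a+1}}|y_j-y_{j+1}-w_j|$, and \eqref{eq:track} gives $\sum_a|Z_a|\le4q$. The vector $Z$ thus takes at most $2^q\binom{5q}{q}\le2^{6q}$ values.

By \eqref{eq:residual}, the vectors $\xi'$, $Z$ and $Y$ determine $\xi$. Moreover, $\xi'$, $Z$ and $Y_a$ confine $Y_{a+1}$ to $L$ consecutive integers, and hence $\floor{Y_{a+1}/L}$ to two values. As $H(\floor{Y_1/L})\le3\log h$, the chain rule gives
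\[
 H(\xi\mid\xi')\le H(Z)+H(Y\mid Z,\xi')\le 6q+3\log h+(q-1)+\sum_{a=1}^qH\bigl(Y_a\bigm|\floor{Y_a/L}\bigr).
\]
The $a$-th summand equals $H(\floor{y_{j_a}/L^{i-1}})-H(\floor{y_{j_a}/L^i})$. Combine this with \eqref{eq:digits}, divide by $q$ and average over $o$ to obtain
\[
 E_{i-1}-E_i\ge\Bigl(1-\frac1L\Bigr)\log L-7-\frac{3\log h}{L^{\ell-i+1}}.
\]
Summing over $i$ and using $E_\ell\ge0$ yields
\[
 E_0\ge\Bigl(1-\frac1L-\frac7{\log L}-\frac3{L-1}\Bigr)\log h>0.6\log h.
\]
On the other hand, $H(y_j)\le1+\frac12\log h+\Pr[y_j\notin A_j]\cdot3\log h$. By \eqref{eq:track}, this gives $E_0\le1+0.53\log h\le0.58\log h$, a contradiction.
\end{proof}

A \emph{bundle} is a layered graph, with edges only between consecutive layers, together with a list of \emph{designated paths}. Each designated path has one node in every layer. Each edge lies on exactly one of them, and each node on exactly $h^2$. The smallest bundle $F_0$ is a single node with $h^2$ trivial paths.

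Let $F$ be a bundle with designated paths $Q_1,\dots,Q_p$, and let $M\ge2$. We build a bundle $F^{(M)}$ with $M$ times as many layers. Put $N=Mp^2$. For $a\in\{1,\dots,M\}$ and $x\in\mathbb Z_N^2$, place a copy $F_{a,x}$ of $F$ in the $a$-th block of layers. For all $a<M$, all $x$ and all $z\in\{1,\dots,p\}$, add a \emph{new edge} from the end of $Q_z$ in $F_{a,x}$ to the start of $Q_z$ in $F_{a+1,x+(z,z^2)}$. The designated path $(x,z)$ starts with $Q_z$ in $F_{1,x}$ and continues along the new edges and the paths $Q_z$ with the same $z$. Each designated path of each copy is used exactly once. Hence $F^{(M)}$ is a bundle, and it has $M^2p^5$ designated paths.

\begin{lemma}\label{lem:unique}
Let $W$ be a walk in $F^{(M)}$ from the start to the end of a designated path $P$. If $W$ traverses no new edge backwards, then it uses exactly the new edges of $P$.
\end{lemma}
\begin{proof}
Let $P=(x,z)$. The walk uses $M-1$ new edges, with parameters $z_1,\dots,z_{M-1}$. Its end node forces $\sum z_a\equiv(M-1)z$ and $\sum z_a^2\equiv(M-1)z^2$ modulo $N$. All four numbers lie in $[0,N)$, so both congruences are equalities. Hence $\sum(z_a-z)^2=0$.
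\end{proof}

Let $F_i=F_{i-1}^{(L)}$ for $i=1,\dots,\ell$. Then $F_\ell$ has $h$ layers. Edges between layers $j$ and $j+1$ get length $\lambda_j$, so the new edges of $F_i$ have length $2L^i$. Let $P=(e_1,e_2,\dots)$ be a designated path and $W$ a walk from its start to its end. Call $e_j$ \emph{regular} if $W$ enters layer $j+1$ for the first time along $e_j$. Let $\back(W)$ be the total length of the backward steps of $W$.

\begin{lemma}\label{lem:regular}
In each $F_i$, the irregular edges of $P$ have total length at most $\ell L\cdot\back(W)$.
\end{lemma}
\begin{proof}
We use induction on $i$, the case $i=0$ being empty. If $W$ traverses a new edge backwards, then $\back(W)\ge2L^i$, while all of $P$ has length $2i(L-1)L^i$. Otherwise, by Lemma~\ref{lem:unique}, $W$ consists of the new edges of $P$, which are then regular, and of $L$ walks inside copies of $F_{i-1}$. These walks lie in disjoint blocks of layers, and each joins the ends of the part of $P$ in its copy. Apply the induction hypothesis to each of them.
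\end{proof}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, let $1/n\le\eps\le(\log\log n)^{-3}$, and let $k$ be as in~\eqref{eq:k}. There is an instance with at most $n$ nodes in which every $\eps$-accurate level system has width $(1/\eps)^{\Omega(k)}$. All its roads are two-way, with the same linear consumption function in both directions. It satisfies Condition~II, $\Lambda=O(\log n)$, and $c(P)\ge\rho(P)/4$ for every route $P$.
\end{theorem}
\begin{proof}
\emph{The instance.} Put $L=\floor{\eps^{-1/12}}$ and $\ell=1+\floor{\log_{12}(\log n/\log(1/\eps))}=\Theta(k)$. For large $n$ we have $L\ge2^{20}$ and $\ell\le\log\log n$. Hence $400\ell^2\le\eps^{-5/6}$, and so
\begin{equation}\label{eq:eps}
 \eps\ell^2L^2\le1/400.
\end{equation}
The number $p_i$ of designated paths of $F_i$ satisfies $p_0=h^2$ and $p_i=L^2p_{i-1}^5\le p_{i-1}^6$. Thus $\log p_\ell\le2\ell\,6^\ell\log L\le12^\ell\log L\le\log n$. Double counting shows that $F_\ell$ has $n'=p_\ell/h\le n$ nodes.

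Draw an independent weight vector $w$ for each designated path. In both directions, give the $j$-th edge of the path the function $f(x)=\lambda_j-x$ on $[0,w_j]$. Then $\kappa=1$, no edge can charge the battery, and the edge has round-trip length $2\lambda_j$ and costs at least $\lambda_j/2$. This gives the listed properties of the instance.

\emph{Accurate levels track every designated path.} Let $S$ be $\eps$-accurate, and let $P$ be a designated path with nodes $v_1,\dots,v_h$ and weights $w$. With the initial charge $B_0=\sum_jw_j$, it can be driven with $\sum_j\lambda_j-B_0$ fuel. Hence $G_S$ answers the query $(v_1,B_0,v_h)$ with a path of cost at most $\sum_j\lambda_j-B_0+\Delta$, where $\Delta=4\eps\ell Lh$.

Let $W$ be the walk of this path. Its length is $\sum_j\lambda_j+2\back(W)$. Call the length of a step minus its fuel the \emph{saving} of that step, and let $\sav$ be the total saving. Levels never rise, and a step saves at most its drop in level, so $\sav\le B_0$. Thus both terms on the left of
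\[
 2\back(W)+(B_0-\sav)\le\Delta
\]
are non-negative.

Let $x_j$ be the saving on the first traversal of $e_j$ if $e_j$ is regular, and let $x_j=0$ otherwise. By Lemma~\ref{lem:regular}, the remaining steps of $W$ have total length at most $(2+\ell L)\back(W)$, and they save no more than that. Therefore $B_0-\sum_jx_j\le\Delta+\ell L\back(W)\le\ell L\Delta$.

Let $b_j$ be the level on first arrival in layer $j$. We have $x_j\le w_j$ and $x_j\le b_j-b_{j+1}$, and each of these two upper bounds sums to at most $B_0$. Consequently
\begin{equation}\label{eq:error}
 \sum_{j<h}|b_j-b_{j+1}-w_j|\le2\Bigl(B_0-\sum_jx_j\Bigr).
\end{equation}
By \eqref{eq:eps}, the right-hand side is at most $2\ell L\Delta\le h$. The number of irregular edges is at most their total length, which is at most $\ell L\Delta/2\le h/100$. Also, $b_j\in S_{v_j}$ if $j=1$ or $e_{j-1}$ is regular. So $y_j=\floor{b_j}$ satisfies \eqref{eq:track} for the sets $A_j=A(v_j)$, where $A(v)=\{\floor b:b\in S_v\}$.

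\emph{Counting.} There are at most $2^{3n'\sqrt h\log h}$ ways to choose a non-empty set $A(v)\subseteq\{0,\dots,\B\}$ of size at most $\sqrt h$ for every node. For a fixed choice, Lemma~\ref{lem:track} and independence show that all $n'h$ designated paths are trackable with probability at most $2^{-n'h}$. Since $3\sqrt h\log h<h$, there are weights for which every choice fails. For these weights, every $\eps$-accurate level system has width greater than $\sqrt h=L^{\ell/2}=(1/\eps)^{\Omega(k)}$.
\end{proof}

The recursion was needed only to make backward steps expensive. If the way back does not count towards the permitted error, one step of the construction is enough.

\begin{theorem}\label{thm:oneway}
For infinitely many $n$ there are an instance on $n$ nodes with linear consumption functions, Condition~II and $\Lambda=O(\log n)$, and an $\eps=\Theta(1/\log n)$, such that the following holds. Every level system with $\val_S(s,b_0,t)\le c(P)+\eps\sum_{e\in P}f_e(0)$ for all cycle-free routes $P$ has width greater than $n^{1/22}$.
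\end{theorem}
\begin{proof}
Let $L=2^{20}$, let $\ell$ be arbitrary, and put $\eps=1/(4\ell L)$. The bundle $F_0^{(h)}$ has $n=h^{11}$ nodes and $nh$ designated paths. Define the forward edges as in the previous proof. Backward edges use no charge and cost $4\ell Lh$.

The permitted error for a designated path is at most $h/2$, so the path found in $G_S$ cannot afford a backward edge. By Lemma~\ref{lem:unique} it follows the designated path. All edges are regular and $B_0-\sum_jx_j\le h/2$. Now \eqref{eq:error} and the counting argument show that, for suitable weights, the width exceeds $\sqrt h$.
\end{proof}

\section{Constructing a Small Expansion}\label{sec:upper}

The idea is to round rarely. We store a family of routes with their own levels, so that they can be followed without rounding. Any other route is imitated by a short sequence of stored ones. Between two of them, the vehicle drops to a coarse grid common to all nodes and drives on the engine alone. The main task is to arrange that each node lies on few stored routes.

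\subsection{Joining stored routes}

Fix $\delta\in(0,1)$ and an integer $\beta\ge1$. Put $\theta=1-\delta/\beta$ and $\sigma=\delta\rho_{\min}/\kappa$, and let $T$ be the least positive integer with $\theta^{T-1}\B\le\sigma$. Then $T=O(\beta\Lambda/\delta^2)$. The \emph{class} of a charge $b$ is the largest $a\in\{0,\dots,T-1\}$ with $b\le\theta^a\B$. For integers $a,j\ge0$ define
\[
 \varphi_j(b)=\max\{\theta^jb-\sigma,0\},\qquad g_a=\varphi_a(\B).
\]
The common grid $\Gamma=\{g_0,g_1,\dots\}$ has at most $T$ elements and contains $0$. If $b$ has class $a$, then
\begin{equation}\label{eq:sandwich}
 g_{a+j+1}\le\varphi_j(b)\le g_{a+j}\qquad\text{for all }j\ge0.
\end{equation}
Indeed, for $a<T-1$ we have $\theta^{a+1}\B<b\le\theta^a\B$, and for $a=T-1$ all three terms vanish.

\begin{definition}
A \emph{chain} for a route $P$ from $s$ to $t$ is a sequence of routes $A_1,\dots,A_q$, its \emph{links}, each with at least one edge, such that
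\begin{itemize}
\item $A_1$ starts in the same class as $P$, and $A_q$ ends in the same class as $P$;
\item $A_{j+1}$ starts in the class in which $A_j$ ends.
\end{itemize}
If $A_j$ leads from $s_j$ to $t_j$, the \emph{gap} of the chain is $d(s,s_1)+\sum_{j<q}d(t_j,s_{j+1})+d(t_q,t)$.
\end{definition}

Replacing each link by a chain for that link gives another chain for $P$. By the triangle inequality, its gap is at most the sum of all gaps involved.

For a finite family $\mathcal A$ of routes, define the level system $S(\mathcal A)$ by
\[
 S_v=\Gamma\cup\{\varphi_j(b):1\le j\le\beta,\ \text{some $A\in\mathcal A$ has $v$ as an inner node with charge $b$}\}.
\]

\begin{lemma}\label{lem:join}
Let a route $P$ from $s$ to $t$ have a chain $A_1,\dots,A_q\in\mathcal A$ with $q\le\beta$. Then every $B_0$ in the class of the initial charge of $P$ satisfies
\[
 \val_{S(\mathcal A)}(s,B_0,t)\le\gap+\sum_{j=1}^q\bigl(c(A_j)+2\delta\rho(A_j)\bigr).
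\]
If the gap is zero, a path that obeys this bound follows exactly the edges of the links.
\end{lemma}
\begin{proof}
Apply $\varphi_j$ to all charges of $A_j$. Consider an edge $e$ with old consumption $x=b-b'$ and new consumption $z=\varphi_j(b)-\varphi_j(b')$. The number $z$ lies between $0$ and $\theta^jx$ and differs from $\theta^jx$ by at most $\sigma$. By (A1), $f_e$ is finite at both points. By (A2) and $1-\theta^j\le\delta$,
\begin{equation}\label{eq:damp}
 f_e(z)\le f_e(\theta^jx)+\kappa\sigma\le\theta^jf_e(x)+(1-\theta^j)f_e(0)+\delta\rho_{\min}\le f_e(x)+2\delta\rho_e .
\end{equation}

Let the original $A_j$ start in class $a_{j-1}$ and end in class $a_j$. By \eqref{eq:sandwich}, we may raise the new first charge to $g_{a_{j-1}+j}$ and lower the new last charge to $g_{a_j+j+1}$. This costs no fuel, and the link is now a path in the expanded network.

Link $j$ ends on the same level of $\Gamma$ on which link $j+1$ starts. This level exists at every node, so we can join the two links on it at cost $d_0(t_j,s_{j+1})\le d(t_j,s_{j+1})$. In the same way we join $s$ to the first link and the last link to $t$. The starting level $g_{a_0+1}$ is available because $g_{a_0+1}\le\varphi_0(B_0)\le B_0$.
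\end{proof}

\subsection{Thinning a family of routes}

Fix $0<\mu\le1/100$. In this subsection, length means round-trip length. A route \emph{enters} a set of nodes if one of its inner nodes lies in the set. In particular, a single edge enters nothing.

\begin{definition}
A finite family of cycle-free routes, each with at least one edge, is \emph{$(R,D)$-thin} if every member is a single edge or has length at most $R$, and every ball of radius $2\mu R$ is entered by at most $D$ members.
\end{definition}

The next lemma reduces $D$ to roughly $D^{2/3}$. It rests on the fact that only a few well separated places near any node can be crowded. Routes that run between the same two crowded places can then share one representative.

\begin{lemma}\label{lem:thin}
Let $\mathcal P$ be $(R,D)$-thin with $D\ge1$, and let $\eta\ge0$. Put
\[
 R'=\mu R,\qquad \tau=(3TD/\mu^2)^{2/3},\qquad q(P)=\min\{1+2\rho(P)/R',\,3/\mu\}.
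\]
There is an $(R',3\tau)$-thin family $\mathcal P'$ in which every $P\in\mathcal P$ has a chain $(A_j)$ with at most $3q(P)$ links, gap at most $40\mu R'q(P)$, and
\[
 \sum_j\bigl(c(A_j)+\eta\rho(A_j)\bigr)\le c(P)+\eta\rho(P).
\]
\end{lemma}
\begin{proof}
\emph{The family.} Cut each $P\in\mathcal P$ into \emph{pieces} as follows. Repeatedly remove the longest initial part of length at most $R'$, or the first edge if that is longer than $R'$. Two consecutive pieces have total length greater than $R'$, and $P$ is a single edge or has length at most $R'/\mu$. Hence $P$ has at most $q(P)$ pieces. Pieces of different routes are counted separately.

Let $r=2\mu R'$. Call a node $x$ \emph{busy} if more than $\tau$ pieces enter $\Ball(x,2r)$. Choose an inclusion-maximal set $Z$ of busy nodes with pairwise distances greater than $5r$. Assign to each busy node $x$ a centre $z(x)\in Z$ with $d(x,z(x))\le5r$.

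If a piece has busy inner nodes, cut it at the first one, $x$, and at the last one, $y$. This gives two \emph{outer parts} and, if $x\ne y$, a \emph{middle part}. A piece without busy inner nodes counts as one outer part. Thus no outer part has a busy inner node. The \emph{type} of a middle part consists of $z(x)$, $z(y)$ and the classes of its charges at $x$ and $y$. For each type that occurs, choose as its \emph{representative} a middle part of that type that minimizes $c+\eta\rho$. Let $\mathcal P'$ consist of all outer parts and all representatives. Each member is cycle-free, and it is a single edge or has length at most $R'$.

\emph{The chains.} List the parts of $P$ in order and replace each middle part by its representative. The classes still match, and the sum of $c+\eta\rho$ does not grow. Each end of a replaced part moves by at most $10r$. So each piece contributes at most three links, and at most $20r=40\mu R'$ to the gap.

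\emph{Thinness.} Fix a node $v$. We must show that at most $3\tau$ members of $\mathcal P'$ enter $\Ball(v,r)$. If an outer part enters this ball, then the ball contains a node $x$ that is not busy. Since $\Ball(v,r)\subseteq\Ball(x,2r)$, at most $\tau$ pieces, and hence at most $2\tau$ outer parts, enter $\Ball(v,r)$.

If a representative enters $\Ball(v,r)$, then its ends are within $R'+r$ of $v$. So both centres of its type lie in $Z_v=Z\cap\Ball(v,R'+6r)$. To bound $|Z_v|$, count the pairs $(z,Q)$ in which $z\in Z_v$ and $Q$ is a piece that enters $\Ball(z,2r)$.

Centres are busy, so there are at least $\tau|Z_v|$ such pairs. Every such $Q$ enters $\Ball(v,R'+8r)\subseteq\Ball(v,2\mu R)$, and so does the route from which it was cut. Hence at most $3D/\mu$ pieces occur. Each of them has length at most $R'$, and the balls $\Ball(z,2r)$ are more than $r$ apart. So each piece occurs in at most $1+R'/r\le1/\mu$ pairs. It follows that $|Z_v|\le3D/(\mu^2\tau)$. The number of representatives that enter $\Ball(v,r)$ is therefore at most
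\[
 T^2|Z_v|^2\le\left(\frac{3TD}{\mu^2\tau}\right)^2=\tau.\qedhere
\]
\end{proof}

\subsection{The level system}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$ and let $k$ be as in~\eqref{eq:k}. Every instance that satisfies (A1)--(A3) has an $\eps$-accurate level system of width $\Lambda^3(k/\eps)^{O(k)}$.
\end{theorem}
\begin{proof}
Put $\delta=\eps/5$, $\mu=\delta/(200k)$ and $\beta=\lceil(9/\mu)^{2k}\rceil$. This fixes the $T$ classes.

\emph{Reference routes.} For all $s\ne t$ and each class $a$, choose a cycle-free route $P_{s,t,a}$ from $s$ to $t$ that starts in class $a$ and satisfies
\begin{equation}\label{eq:reference}
 c(P_{s,t,a})+3\delta\rho(P_{s,t,a})\le c(P)+\eps\rho(P)
\end{equation}
for every such route $P$. Routes of this kind exist by (A1) and (A3), and any one within $2\delta\rho_{\min}$ of the infimum of $c+3\delta\rho$ will do. Split the reference routes into at most $\Lambda+2$ groups, each with lengths in an interval $(R/2,R]$.

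\emph{Repeated thinning.} Let $\mathcal P_0$ be one group. It has at most $D_0=n^2T$ members, so it is $(R,D_0)$-thin. For $0\le i\le2k$ put
\[
 R_i=\mu^iR,\qquad\eta_i=2\delta+86\mu(2k-i),\qquad\Phi_i(A)=c(A)+\eta_i\rho(A)+\mu R_i.
\]
For $i=1,\dots,2k$, apply Lemma~\ref{lem:thin} to $\mathcal P_{i-1}$ with $\eta=\eta_i$. This yields an $(R_i,D_i)$-thin family $\mathcal P_i$, where $D_i=3(3TD_{i-1}/\mu^2)^{2/3}$. The chain $(A_j)$ of a route $P\in\mathcal P_{i-1}$ satisfies
\begin{align*}
 \gap+\sum_j\Phi_i(A_j)&\le c(P)+\eta_i\rho(P)+43\mu R_i\Bigl(1+\frac{2\rho(P)}{R_i}\Bigr)\\
 &=c(P)+\eta_{i-1}\rho(P)+43\mu R_i\le\Phi_{i-1}(P).
\end{align*}
Substitute these chains into one another. Each round multiplies the number of links by at most $9/\mu$. So every $P\in\mathcal P_0$ has a chain $(A_j)$ in $\mathcal P_{2k}$ with at most $\beta$ links and
\begin{equation}\label{eq:total}
 \gap+\sum_j\bigl(c(A_j)+2\delta\rho(A_j)\bigr)\le\Phi_0(P)\le c(P)+3\delta\rho(P).
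\end{equation}
The last step uses $\eta_0=2.86\,\delta$ and $\mu R\le2\mu\rho(P)$.

\emph{Accuracy.} Let $\mathcal A$ be the union of the families $\mathcal P_{2k}$ over all groups, and let $S=S(\mathcal A)$. Let $P$ be a cycle-free route from $s$ to $t\ne s$ whose initial charge $b_0$ has class $a$. Lemma~\ref{lem:join}, applied to $P_{s,t,a}$, together with \eqref{eq:total} and \eqref{eq:reference}, gives $\val_S(s,b_0,t)\le c(P)+\eps\rho(P)$. For $s=t$ the value is $0$.

\emph{Width.} With $D^*=243\,T^2/\mu^4$, the recursion reads $D_i/D^*=(D_{i-1}/D^*)^{2/3}$. We have $D_0/D^*\le n^2$ and $(2/3)^{2k}\le2^{-k}\le\log(1/\eps)/\log n$. Hence $D_{2k}\le D^*/\eps^2$. A node $v$ is an inner node of at most $D_{2k}$ routes of each family $\mathcal P_{2k}$, and it occurs only once on each of them. Therefore
\[
 |S_v|\le T+(\Lambda+2)\beta D^*/\eps^2=O\bigl(\Lambda^3\beta^3\mu^{-4}\eps^{-6}\bigr)=\Lambda^3(k/\eps)^{O(k)}.\qedhere
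\]
\end{proof}

\begin{corollary}
Let $n$ be sufficiently large and $1/n\le\eps\le(\log\log n)^{-3}$. Among instances with at most $n$ nodes that satisfy (A1)--(A3) and $\Lambda=O(\log n)$, the worst-case width needed for $\eps$-accuracy is $(1/\eps)^{\Theta(k)}$. If also $\eps\ge2^{-\sqrt{\log n}}$, this equals $(\log n)^{\Theta(\log(1/\eps))}$.
\end{corollary}
\begin{proof}
In this range $k\le1/\eps$ and $\log n\le2^k\log(1/\eps)\le(1/\eps)^{k+1}$, so Theorem~\ref{thm:upper} gives width $(1/\eps)^{O(k)}$. Theorem~\ref{thm:lower} gives the lower bound. For $\eps\ge2^{-\sqrt{\log n}}$ we have $k=\Theta(\log\log n)$.
\end{proof}

\begin{remark}
Convexity is used only in \eqref{eq:damp}. It can be replaced by the assumption that $\kappa x_e^+\le\gamma\rho_e$ for all edges and some $\gamma\ge1$. With $\theta=1-\delta/(\gamma\beta)$, monotonicity and the Lipschitz bound then give $f_e(\theta^jx)\le f_e(x)+\kappa(1-\theta^j)x_e^+\le f_e(x)+\delta\rho_e$. The bound on $T$ grows by a factor $\gamma$, and the bound on the width by a factor $\gamma^2$.
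\end{remark}

\section{Computing and Using the Levels}

The only step above that is not yet algorithmic is the choice of the reference routes. As in~\cite{SS}, we count an evaluation of a consumption function as one step, and likewise an arithmetic operation.

\begin{theorem}\label{thm:compute}
Assume (A1)--(A3) and Condition~II. A level system as in Theorem~\ref{thm:upper} can be computed deterministically in time polynomial in $m$, $\Lambda$ and $1/\eps$. It satisfies $\val_S(s,b_0,t)\le c(P)+\eps\rho(P)$ for every route $P$ from $s$ to $t$ with initial charge $b_0$, whether cycle-free or not.
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:cycles}. For the first, note that $k\le2+\log n/\log(1/\eps)$, so $\eps^{-k}\le n/\eps^2$. Also $k^k=n^{O(1)}$, and $n\le m$ by (A3). Hence $\beta$ and $T$ are polynomial.

Let $\Gamma'$ be the common grid defined with $n$ in place of $\beta$, and let $G'$ be the expanded network with the levels $\Gamma'$ at every node. It has polynomial size. A cycle-free route $P$ is a chain of its own edges, with fewer than $n$ links and gap zero. By Lemma~\ref{lem:join}, $G'$ has a path along the same edges that starts no higher than $P$ and costs at most $c(P)+2\delta\rho(P)$.

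Now add $3\delta\rho_e$ to the cost of every arc of $G'$ that belongs to the edge $e$. Given $s\ne t$ and a class $a$ from the proof of Theorem~\ref{thm:upper}, let $b$ be the largest charge in this class, and compute a shortest path for the query $(s,b,t)$. It yields a route $Q$ with initial charge $b$ such that
\[
 c(Q)+3\delta\rho(Q)\le c(P)+5\delta\rho(P)
\]
for all cycle-free routes $P$ from $s$ to $t$ that start in class $a$. Removing the cycles of $Q$ with Lemma~\ref{lem:cycles} gives a route that satisfies \eqref{eq:reference}.

The reference routes have at most $n^3T$ edges in total. Thinning only cuts routes and discards parts, so this total never grows. Each round therefore takes polynomial time.
\end{proof}

For width $K$, the network $G_S$ has at most $Kn$ nodes and $O(K^2m)$ arcs, all of non-negative cost. A query is one ordinary shortest path computation, and Lemma~\ref{lem:drive} turns its result into a control of the two engines. If $\Lambda$ and $1/\eps$ are polylogarithmic in $n$, then $K=2^{O((\log\log n)^2)}$. Every arc follows a road or stays at a node. So a separator of size $w$ in $G$ gives one of size at most $Kw$ in $G_S$, and speed-up methods based on separators can reuse a decomposition of the road map.

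\section{Conclusions and Future Work}

Under (A1)--(A3), one battery expanded network with $\Lambda^3(k/\eps)^{O(k)}$ levels per node, where $k=O(\log\log n)$, matches all cycle-free routes up to $\eps$ times their round-trip length. For $\Lambda=O(\log n)$ and $1/n\le\eps\le(\log\log n)^{-3}$, this is optimal up to the constant in the exponent.

The results are asymptotic. The constants in the construction are far too large for direct use, and the preprocessing is polynomial but not fast. It would be useful to know how many levels the thinning step leaves on real maps. The lower bound does not cover constant $\eps$, where our upper bound is $\Lambda^3(\log n)^{O(\log\log\log n)}$ and a bound polynomial in $\Lambda$ remains possible. The exact exponent for the one-way error of Theorem~\ref{thm:oneway} is also open.

\end{document}
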